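# The Shape of Localizers and the Speed of Cutting Plane Algorithms

Claude

*Autonomous unpublished manuscript*

A cutting plane algorithm in $\mathbb R^n$ repeatedly cuts a convex solid, the localizer, and covers what is left by a new one. Reducing the size of the localizer by a constant factor takes order $n^2$ steps when the localizers are ellipsoids, and order $n$ steps when their shape is free. We determine how this number depends on the shape. If the localizers have Minkowski asymmetry at most $s$, it is $n+\min\{n^2,n/(s-1)\}$, up to absolute constant factors. If they stay within Banach–Mazur distance $d\ge2$ of a ball, it is $n+n^{3/2}/d$. In particular, centrally symmetric localizers cannot improve on the ellipsoid method by more than a factor $4+o(1)$, whereas any fixed amount of asymmetry suffices for the optimal order $n$. The upper bounds come from two new algorithms, both of which can be equipped with accuracy certificates.

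*Key words:* cutting plane algorithms; ellipsoid method; Minkowski asymmetry; Banach–Mazur distance; accuracy certificates

*MSC subject classification:* Primary: 90C25; secondary: 52A20, 52A40, 90C60

## 1. Introduction.

Suppose that a point $x_*$ is hidden in the unit Euclidean ball $\mathbf B\subset\mathbb R^n$. We look for it by the generic cutting plane algorithm of Nemirovski, Onn, and Rothblum [12, §4.1]. The algorithm maintains *localizers* $Q_1=\mathbf B,Q_2,\dots$, which are *solids*, that is, compact convex sets with interior points. At step $t$,

- the algorithm chooses a search point $x^t\in\operatorname{int}Q_t$;
- it receives a *cut*, a vector $e_t\ne0$;
- it chooses a solid $Q_{t+1}$ such that

$$Q_{t+1}\supset\hat Q_{t+1}:=\{x\in Q_t:\langle e_t,x-x^t\rangle\le0\}.\tag{1}$$

The choices may depend on the whole history. We call a run *consistent* if some $x_*\in Q_1$ survives all its cuts. The runs arising from convex minimization, from variational inequalities with monotone operators, and from convex Nash equilibrium problems are all consistent.

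Progress is measured by the *size* $\rho(Q)=(\operatorname{vol}Q/\operatorname{vol}\mathbf B)^{1/n}$. For a family $\mathcal K$ of solids, let $N(\mathcal K)$ be the infimum of those $N$ for which there are an algorithm and a constant $A$ such that, along every consistent run,

$$Q_t\in\mathcal K\quad\text{and}\quad\rho(Q_{t+1})\le A\exp\{-t/N\},\qquad t=1,2,\dots\tag{2}$$

With no restriction on the shape, $N$ is of order $n$. This order is attained by the center of gravity method (Levin [7], Newman [14]) and by later polyhedral methods (Tarasov et al. [17], Vaidya [18]). The ellipsoid method (Yudin and Nemirovskii [20], Shor [16]) satisfies (2) with $A=1$ and $N=2n(n+1)$. Other fixed shapes are known to work, namely simplices (Yamnitsky and Levin [19]) and cross-sections of symmetric cones (Gabelev [3]). It is noted in [12, §4.1.2] that the ellipsoid is the fastest of these.

The question of this paper is *which feature of an ellipsoid costs the extra factor $n$, and how much of it must be given up to win the factor back*. The natural candidates are central symmetry and roundness. For $s,d\ge1$, we consider

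- the family $\mathcal S_s$ of solids $Q$ such that $-(Q-o)\subset s(Q-o)$ for some point $o$;
- the family $\mathcal E_d$ of solids $Q$ such that $E\subset Q-o\subset dE$ for some point $o$ and some ellipsoid $E$ centered at the origin.

Thus $\mathcal S_1$ consists of the centrally symmetric solids, and $\mathcal E_1$ of the ellipsoids. With $\asymp$ denoting equality up to absolute constant factors, our answer (Theorem 5.1) is

$$N(\mathcal S_s)\asymp n+\min\Big\{n^2,\frac n{s-1}\Big\}\quad(s\ge1),\qquad N(\mathcal E_d)\asymp n+\frac{n^{3/2}}d\quad(d\ge2).$$

The second relation extends to every fixed $d>1$, with constants depending on $d$.

**Example.** A tolerance of one percent in the shape changes the exponent of $n$.

| Localizers | Order of $N$ |
|---|---|
| ellipsoids, or arbitrary centrally symmetric solids | $n^2$ |
| within a factor $1.01$ of an ellipsoid | $n^{3/2}$ |
| within a factor $1.01$ of a centrally symmetric solid | $n$ |

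Two limits of these results should be made clear. First, $N(\mathcal K)$ describes the scheme (1), in which each localizer must cover what is left of its predecessor, whatever the cut. It is not the oracle complexity of a class of optimization problems. It is, however, the quantity bounded by the usual volume arguments, and it governs the guarantees for the accuracy certificates of [12]. Second, we count steps only. Our algorithms solve their auxiliary problems exactly, and we make no claim about their arithmetic cost.

As for earlier work, every solid lies in $\mathcal E_n\subset\mathcal S_n$ (John [5]), so the polyhedral methods settle the cases $s,d\ge n$. The case $d=1$ is settled by the minimality of the classical ellipsoid update. Between these extremes we know of no earlier bounds beyond the orders $n$ and $n^2$. Recent research on fast cutting plane methods concerns the cost of a step (Lee et al. [6], Jiang et al. [4], and the preprint [22]) or contraction constants (Zhou [21]), and does not restrict the shape in the above sense. The known tools that we use are credited where they appear.

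We give the lower bounds in §2. Sections 3 and 4 describe algorithms with nearly symmetric and nearly ellipsoidal localizers. Section 5 states the main result and its consequences for stationary schemes and for certificates. The proofs are collected in §6.

Throughout, $n\ge4$, $|\cdot|$ is the Euclidean norm, and $O(1)$ denotes a positive absolute constant.

## 2. Lower bounds.

Fix any $x_*\in Q_1$. We answer the queries adaptively, as in the resisting oracles of Nemirovski and Yudin [13], and we never cut off $x_*$. The bounds of this section hold for any initial localizer, even if the algorithm knows $x_*$.

One can always take $e_t$ orthogonal to $x^t-x_*$ and keep the larger part of $Q_t$. This familiar argument (cf. Basu and Oertel [1]) gives

$$N(\mathcal K)\ge n/\ln2\qquad\text{for every }\mathcal K.\tag{3}$$

To do better, we follow the largest volume $\nu(Q)$ of a simplex contained in $Q$. We have $0<\nu(Q)\le\operatorname{vol}Q$. Hence, if $\ln\nu(Q_t)$ can be kept from decreasing by more than $\delta$ per step on average, then (2) forces $N\ge n/\delta$.

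### 2.1. Nearly symmetric localizers.

In a symmetric solid, a large simplex can be moved to one side of a central hyperplane by reflecting very few vertices.

**PROPOSITION 2.1.** *Let $Q\in\mathcal S_s$, $x\in\operatorname{int}Q$, and $x_*\in Q$. There is $e\ne0$ such that $\hat Q=\{y\in Q:\langle e,y-x\rangle\le0\}$ contains $x_*$ and*

$$\nu(\hat Q)\ge s^{-3}\Big(1-\frac{9s-3}{n-1}\Big)\nu(Q).\tag{4}$$

*When $s=1$, the same $e$ satisfies $\nu(\hat Q)\ge\frac{n-3}{n-1}\,\nu(Q)$.*

### 2.2. Nearly ellipsoidal localizers.

In a round solid, a large simplex can avoid many successive cuts by small shears. The shears can be made in mutually orthogonal directions, so that their sum remains small.

**PROPOSITION 2.2.** *Let $Q_t\in\mathcal E_d$ with $d\le\sqrt n/4$, let $x_*\in Q_t$, and let $k=\lfloor n/2\rfloor$. The next $k$ queries of any algorithm can be answered by cuts that keep $x_*$ and ensure*

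$$\nu(Q_{t+k})\ge\exp\{-5d\sqrt n\}\,\nu(Q_t).\tag{5}$$

## 3. An algorithm with nearly symmetric localizers.

### 3.1. Preliminaries.

For nonzero vectors $b_i$ spanning $\mathbb R^n$ and a nonsingular matrix $T$, set

$$D(\{b_i\})=\min_{\det S\ne0}\Big\{\sum_i|Sb_i|-\ln|\det S|\Big\},\qquad G(T)=\sum_i\frac{(Tb_i)(Tb_i)^{\top}}{|Tb_i|}.$$

The following is a form of a lemma of Lewis [8]. Its short proof is included in §6.

**LEMMA 3.1.** (i) *The minimum is attained. Every minimizer $T$ satisfies $G(T)=I$ and $D(\{b_i\})=n-\ln|\det T|$.*

(ii) *For every nonsingular $T$, one has $D(\{b_i\})\ge n-\ln|\det T|+\ln\det G(T)$.*

Fix $w\in(0,1/8]$ and put $\gamma=w/2$. Our localizers are sublevel sets of *models*

$$V(x)=c+\sum_i\big(|\ell_i(x)|+w\theta_i\ell_i(x)\big),\qquad|\theta_i|\le1,\tag{6}$$

where the $\ell_i$ are affine functions whose gradients $a_i$ are nonzero and span $\mathbb R^n$. Each term is a slightly tilted absolute value. We give it the weight $m_i=m(\theta_i)$, where

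$$m(\theta)=\begin{cases}1-w(1+\theta^2)/2,&|\theta|\le1,\\ 1-w|\theta|,&|\theta|>1.\end{cases}$$

This is a smoothed minimum of the two slopes $1\pm w\theta$.

### 3.2. The algorithm.

**Algorithm 3.1**

*Initialization:* Let $Q_1=\mathbf B$. Let $V_1(x)=\sum_{i=1}^n|x_i|$, so that $c=0$, $\ell_i(x)=x_i$, and $\theta_i=0$. Put $L_t=4n(1+wt)/w$ for $t\ge1$.

*Step $t$:* Given the model $V_t$,

(i) Find a minimizer $T$ in the definition of $D(\{m_ia_i\})$. Set $\sigma_i=|Ta_i|$ and $u_i=Ta_i/\sigma_i$. Take as $x^t$ the solution of the linear system

$$\sum_i m_i\big(\ell_i(x)+\theta_i\sigma_i\big)u_i=0.\tag{7}$$

(ii) Receive $e_t$, scale it so that $u:=Te_t$ is a unit vector, and set

$$\ell(x)=\langle e_t,x-x^t\rangle,\qquad\delta_i=\gamma m_i\langle u_i,u\rangle,\qquad\eta=\sum_i\delta_i\theta_i\sigma_i.$$

Replace $c$ by $c+\eta$ and each $\theta_i$ by $\theta_i+\delta_i/w$. Append a term with affine function $\gamma\ell$ and with $\theta=0$.

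(iii) Whenever $|\theta_i|>1$, multiply $\ell_i$ by $(1-w|\theta_i|)/(1-w)$, and then replace $\theta_i$ by its sign. Call the resulting model $V_{t+1}$, and set $Q_{t+1}=\{x:V_{t+1}(x)\le L_{t+1}\}$.

Rule (ii) adds the penalty $\gamma(|\ell|+\ell)$, which vanishes on the retained half-space, and distributes its odd part $\gamma\ell$ over the old terms. Rule (iii) lowers the steeper side of every term that has become too tilted, and this leaves the vectors $m_ia_i$ unchanged. The use of a determinant potential to pay for relaxing old cuts goes back to Vaidya [18].

**PROPOSITION 3.1.** *Along every consistent run of Algorithm 3.1, one has $Q_t\in\mathcal S_{1+8w}$, $x^t\in\operatorname{int}Q_t$, the inclusion (1), and*

$$\rho(Q_{t+1})\le\frac{400n^2}w\exp\Big\{-\frac{wt}{10n}\Big\}.\tag{8}$$

## 4. An algorithm with nearly ellipsoidal localizers.

### 4.1. Preliminaries.

Fix $\beta\in[6n,9000n^2]$ and put

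$$\alpha=\frac{1200n}{\sqrt\beta}>1,\qquad a=\frac\alpha{100},\qquad\Lambda=5\alpha\sqrt n.$$

A *pair* $(V,H)$ consists of a positive definite matrix $H$ and a proper closed function $V:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that $V-\frac12\|\cdot\|_H^2$ is convex. Here $\|x\|_H^2=x^{\top}Hx$. With a pair we associate its Moreau envelope [11] and a potential,

$$\tilde V(x)=\min_y\Big\{V(y)+\frac{\alpha^2}2\|x-y\|_H^2\Big\},\qquad\Psi(V,H)=\ln\int\exp\{-\tilde V(x)\}\,dx-\frac\beta n\ln\det H.\tag{9}$$

The *measure of the pair* is the probability measure with density proportional to $\exp\{-\tilde V\}$. The integral in (9) is a functional counterpart of the volume of a neighborhood of the localizer, a potential used in contextual search by Liu et al. [9].

### 4.2. The algorithm.

**Algorithm 4.1**

*Initialization:* Let $V_1(x)=\beta(|x|^2-1)$ and $H_1=2\beta I$. At all times, $Q_t=\{x:V_t(x)\le0\}$.

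*Step $t$:* Start with $(V,H)=(V_t,H_t)$, and take as $x^t$ the mean of its measure. Receive $e_t$ and scale it so that $e_t^{\top}H^{-1}e_t=1$. Let $\ell(x)=\langle e_t,x-x^t\rangle$, and let $\sigma$ be the standard deviation of $\ell$ under the measure.

(i) If $\sigma\ge50/\alpha$, redefine $V$ to be $+\infty$ where $\ell>0$. Otherwise, update

$$V\leftarrow V+a\Big(\ell+\frac{\ell^2}{4\sqrt\beta}\Big),\qquad H\leftarrow H+\frac{6n}\beta e_te_t^{\top}.\tag{10}$$

(ii) Replace $(V,H)$ by $(\lambda V,\lambda H)$, where $\lambda>0$ minimizes $\Psi(\lambda V,\lambda H)$.

(iii) Let $o$ be the minimizer of $V$, and let $W(x)=V(x)-\frac12\|x-o\|_H^2$. Set $H_{t+1}=H$ and

$$V_{t+1}(x)=\tfrac12\|x-o\|_H^2+\min_z\{W(z)+\Lambda\|x-z\|_H\}.\tag{11}$$

Rule (i) acts like the center of gravity method when the measure is wide across the cut. When the measure is narrow, it acts like the ellipsoid method written in terms of quadratic inequalities (cf. Burrell and Todd [2], Rodomanov and Nesterov [15]). Rule (iii) restores roundness, and it hardly affects the potential because steep slopes of $\tilde V$ carry little measure.

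**PROPOSITION 4.1.** *Algorithm 4.1 is well-defined for every sequence of cuts. It ensures $Q_t\in\mathcal E_d$ with $d=1+9000n^{3/2}/\beta$, as well as $x^t\in\operatorname{int}Q_t$, the inclusion (1), and*

$$\rho(Q_{t+1})\le3\exp\Big\{-\frac t{50\beta}\Big\}.\tag{12}$$

## 5. The main result and its applications.

### 5.1. The main result.

**THEOREM 5.1.** (i) *For every $s\ge1$, with the convention $n/0=\infty$,*

$$N(\mathcal S_s)\asymp n+\min\Big\{n^2,\frac n{s-1}\Big\}.$$

*Moreover, $n(n-3)/2\le N(\mathcal S_1)\le2n(n+1)$.*

(ii) *For every $d>1$,*

$$\max\Big\{n,\frac{n^{3/2}}{15d}\Big\}\le N(\mathcal E_d)\le O(1)\Big(n+\frac{n^{3/2}}{d-1}\Big).$$

(iii) *All the upper bounds are achieved in (2) with $A\le O(1)n^3$.*

### 5.2. Stationary schemes.

A scheme is called *stationary* in [12] if all its localizers are affine images of one solid $\mathbf C$. Our lower bounds apply to such schemes, whatever affine maps they use.

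**COROLLARY 5.1.** *Let $\mathbf C$ be a solid with $0\in\operatorname{int}\mathbf C$, and let $p>0$. Suppose that for every $e\ne0$ the set $\{x\in\mathbf C:\langle e,x\rangle\le0\}$ is covered by an affine image of $\mathbf C$ of volume at most $\exp\{-1/p\}\operatorname{vol}\mathbf C$. If $\mathbf C$ is centrally symmetric, then $p\ge(n-3)/2$. If $\mathbf C\in\mathcal E_d$, then $p\ge\sqrt n/(15d)$.*

For comparison, the ball admits $p=2(n+1)$.

### 5.3. Accuracy certificates.

Let $X\subset\mathbf B$ be a solid containing a ball of radius $r$. Let $\Phi$ be a monotone operator on $\operatorname{int}X$ with

$$\mathrm{Var}=\sup\{\langle\Phi(x),y-x\rangle:x\in\operatorname{int}X,\ y\in X\}<\infty.$$

Take $e_t=\Phi(x^t)$ when $x^t\in\operatorname{int}X$, and let $e_t$ separate $x^t$ from $X$ otherwise. A *certificate* consists of weights $\xi_t\ge0$ that sum to one over the steps with $x^t\in\operatorname{int}X$. Its *residual* is $\max_{x\in\mathbf B}\sum_t\xi_t\langle e_t,x^t-x\rangle$.

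**COROLLARY 5.2.** *Let $N$ be one of the upper bounds in Theorem 5.1, and let $\epsilon\in(0,1)$. The corresponding algorithm yields a certificate with residual at most $\epsilon\,\mathrm{Var}$ within $O(1)N\ln(n/(r\epsilon))$ steps.*

### 5.4. Comment.

Three questions remain open. We do not know whether the factor $4+o(1)$ for symmetric localizers can be replaced by $1+o(1)$. The bounds on $N(\mathcal E_d)$ need not match when $d\to1$ as $n\to\infty$. Finally, our algorithms change the shape of the localizer as they run, and we do not know whether a stationary scheme with an asymmetric $\mathbf C$ can achieve $p=o(n)$.

## 6. Proofs.

### 6.1. Proof of Proposition 2.1.

Place the origin so that $-Q\subset sQ$. Let $\Delta=\operatorname{Conv}\{v_0,\dots,v_n\}$ be a simplex of largest volume in $Q$. Let $\lambda_0\le\dots\le\lambda_n$ be the barycentric coordinates of the origin with respect to $\Delta$.

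For a set $I$ of indices, obtain $\Delta_I\subset Q$ from $\Delta$ by replacing $v_i$ with $-v_i/s$ for $i\in I$. In the matrix with columns $[1;v_i]$, the cofactors of the first row equal $\lambda_i$ times the determinant. For $i\in I$, the new column is $-s^{-1}[-s;v_i]$. Expanding along the first row, we get

$$\operatorname{vol}\Delta_I=s^{-|I|}\Big|1-(1+s)\sum_{i\in I}\lambda_i\Big|\operatorname{vol}\Delta.\tag{13}$$

Take $I=\{i\}$. Maximality of $\Delta$ gives $\lambda_i\ge-(s-1)/(s+1)$. Therefore $(n-1)\lambda_2\le1-\lambda_0-\lambda_1\le(3s-1)/(s+1)$, and so

$$(1+s)\lambda_i\le\frac{3s-1}{n-1},\qquad i=0,1,2.\tag{14}$$

Choose $e\ne0$ orthogonal to the $n-1$ vectors $v_3,\dots,v_n,x_*$, with its sign such that $\langle e,x\rangle\ge0$. Then $\hat Q$ contains $\{y\in Q:\langle e,y\rangle\le0\}$. In particular, it contains $x_*$, and it contains $\Delta_I$ for $I=\{i:\langle e,v_i\rangle>0\}\subset\{0,1,2\}$. Now (4) follows from (13) and (14).

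When $s=1$, the simplex $-\Delta$ also lies in $Q$ and has the same $\lambda_i$. For one of $\Delta$ and $-\Delta$ we have $|I|\le1$, which gives the factor $1-2/(n-1)$. □

### 6.2. Proof of Proposition 2.2.

1°. Choose affine coordinates in which $x_*=0$ and $o+\mathbf B\subset Q_t\subset o+d\mathbf B$. Let $\varepsilon=2d/\sqrt n\le1/2$, let $\Delta$ be a simplex of largest volume in $Q_t$, and let $\Delta_0=(1-\varepsilon)\Delta+\varepsilon o$. Then

$$\Delta_0+\varepsilon\mathbf B\subset Q_t.\tag{15}$$

Some barycentric coordinate of $0$ with respect to $\Delta_0$ is at least $1/(n+1)$. Discard the corresponding vertex, and call the others $v_1,\dots,v_n$. Then

$$\operatorname{vol}\operatorname{Conv}\{0,v_1,\dots,v_n\}\ge\frac{(1-\varepsilon)^n}{n+1}\nu(Q_t)\ge\exp\{-5d\sqrt n\}\,\nu(Q_t),\tag{16}$$

because $-\ln(1-\varepsilon)\le2\varepsilon$ and $\ln(n+1)\le\sqrt n$.

Let $\phi_1,\dots,\phi_n$ be the linear forms with $\phi_j(v_i)=\delta_{ij}$. Put $\phi=\sum_j\phi_j$ and $F=\ker\phi$. Let $g_j\in F$ be the gradient of the restriction of $\phi_j$ to $F$. For $u\in F$, set

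$$\Delta(u)=\operatorname{Conv}\{0,v_1+u,\dots,v_n+u\},\qquad\psi_j^u=\phi_j-\phi_j(u)\phi.$$

The volume of $\Delta(u)$ does not depend on $u$, since its base moves within the hyperplane $\phi=1$. We have $\psi_j^u(v_i+u)=\delta_{ij}$, so $\psi_j^u\ge0$ on $\Delta(u)$. Also, $\sum_j\psi_j^u=\phi$.

2°. We maintain a set $J$ of indices and a vector $u\in\operatorname{span}\{g_i:i\in J\}$, starting with $J=\varnothing$ and $u=0$. A query $x$ is processed as follows.

(a) If $\psi_j^u(x)\le0$ for some $j$, select this $j$ and keep $u$.

(b) Otherwise, all $\psi_j^u(x)$ are positive. Select $j\notin J$ such that $\mu:=\psi_j^u(x)/\phi(x)\le1/(n-|J|)$. Let $z$ be the component of $g_j$ orthogonal to all $g_i$ with $i\in J$. Replace $u$ by $u+\mu z/|z|^2$.

To justify (b), take $l\notin J\cup\{j\}$, which is possible because $|J|\le k-1$. The vector $v_j-v_l\in F$ is orthogonal to $g_i$ for $i\in J$, so $\langle z,v_j-v_l\rangle=\langle g_j,v_j-v_l\rangle=1$. Hence $|z|\ge1/(2d)$. The update increases $\phi_j(u)$ by $\mu$, which makes $\psi_j^u(x)=0$. It leaves the forms $\psi_i^u$ with $i\in J$ unchanged.

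In both cases we add $j$ to $J$ and answer with the cut that retains $\{y:\psi_j^u(y)\ge\psi_j^u(x)\}$. This half-space contains $\{\psi_j^u\ge0\}$, and the form $\psi_j^u$ never changes afterwards. Thus all $k$ cuts retain $\Delta(u)$ for the final $u$. In particular, they retain $x_*=0$.

3°. The increments of $u$ are mutually orthogonal, and they occur at distinct values of $|J|$. Consequently,

$$|u|^2\le4d^2\sum_{i=0}^{k-1}\frac1{(n-i)^2}\le4d^2\Big(\frac1{n-k}-\frac1n\Big)\le\varepsilon^2.$$

By (15), $\Delta(u)\subset Q_t$. By (1) and 2°, $\Delta(u)\subset Q_{t+k}$. Now (5) follows from (16). □

### 6.3. Proof of Lemma 3.1.

Since the $b_i$ span $\mathbb R^n$, the sum $\sum_i|Sb_i|$ is a norm of $S$. The sublevel sets of the objective are therefore compact sets of nonsingular matrices, and a minimizer $T$ exists. Differentiating along $(I+\varepsilon P)T$ gives $\operatorname{Tr}(PG(T))=\operatorname{Tr}P$ for all $P$. Hence $G(T)=I$ and $\sum_i|Tb_i|=n$, which proves (i).

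For (ii), write any nonsingular $S$ as $UPT$, with $U$ orthogonal and $P$ positive definite. Since $|Py|\ge\langle Py,y\rangle/|y|$ for $y\ne0$, the objective at $S$ is at least

$$\operatorname{Tr}(PG(T))-\ln\det P-\ln|\det T|\ge n+\ln\det G(T)-\ln|\det T|.$$

The last step applies $\lambda\ge1+\ln\lambda$ to the eigenvalues of $PG(T)$. □

### 6.4. Proof of Proposition 3.1.

Let $c_t$ and $D_t$ be the values of $c$ and $D(\{m_ia_i\})$ for the model $V_t$. Fix a step and put $\tau_i=m_i\sigma_i$. We have $7/8\le m_i\le1$. Lemma 3.1(i) and the Cauchy–Schwarz inequality give

$$\sum_i\tau_iu_iu_i^{\top}=I,\qquad\sum_i\tau_i=n,\qquad|z|\le\sum_i\tau_i|\langle u_i,z\rangle|\le\sqrt n\,|z|\quad\forall z.\tag{17}$$

In particular, the matrix $\sum_im_iu_ia_i^{\top}$ of the system (7) is the inverse of $T^{\top}$, so $x^t$ is well-defined. Note that $x^1=0$.

1°. *The inclusion (1).* By (17), $\sum_i\delta_iTa_i=\gamma u$, that is, $\sum_i\delta_ia_i=\gamma e_t$. Taking the inner product of (7) with $\gamma u$ gives $\sum_i\delta_i\ell_i(x^t)=-\eta$. Hence $\gamma\ell=\eta+\sum_i\delta_i\ell_i$, and rule (ii) turns $V_t$ into $V_t+\gamma(|\ell|+\ell)$.

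After rule (ii) we have $|\theta_i|\le3/2$, so the multipliers in rule (iii) lie in $(0,1)$. For each affected term, rule (iii) preserves the smaller slope and reduces the larger one. It also preserves the vector $m(\theta_i)a_i$.

Thus $V_{t+1}\le V_t$ wherever $\ell\le0$. Since $L_t$ increases and $Q_1\subset\{V_1\le L_1\}$, the inclusion (1) holds.

2°. *The potential $D_t+c_t$.* The function $m$ is $w$-Lipschitz, and so is its derivative. Moreover, $m'(\theta)=-w\theta$ on $[-1,1]$. Hence the changes $\Delta m_i=m(\theta_i+\delta_i/w)-m(\theta_i)$ satisfy

$$|\Delta m_i|\le|\delta_i|,\qquad\Delta m_i\ge-\theta_i\delta_i-\frac{\delta_i^2}{2w}.\tag{18}$$

Apply Lemma 3.1(ii) to the new model and the old matrix $T$. It yields $D_{t+1}\ge D_t+\ln\det(I+E)$, where

$$E=E_0+(1-w/2)\gamma\,uu^{\top},\qquad E_0=\sum_i\kappa_i\tau_iu_iu_i^{\top},\qquad\kappa_i=\Delta m_i/m_i.$$

By (17), $\sum_i\sigma_i\delta_i^2\le\gamma^2$. So (18) gives

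$$\operatorname{Tr}E\ge(1-w/2)\gamma-\eta-\frac{\gamma^2}{2w}.$$

Next, we use $|\kappa_i|\le\gamma|\langle u_i,u\rangle|$, the inequality $\kappa_i\kappa_j\le(\kappa_i^2+\kappa_j^2)/2$, and (17) to bound the Frobenius norm:

$$\|E_0\|_F^2=\sum_{i,j}\kappa_i\kappa_j\tau_i\tau_j\langle u_i,u_j\rangle^2\le\sum_i\kappa_i^2\tau_i\le\gamma^2.$$

Thus $\|E\|_F\le2\gamma\le1/8$, and therefore $\ln\det(I+E)\ge\operatorname{Tr}E-4\gamma^2$. Since $c_{t+1}=c_t+\eta$, we conclude that

$$(D_{t+1}+c_{t+1})-(D_t+c_t)\ge\gamma\Big(\frac34-\frac{5w}2\Big)\ge\frac w5.\tag{19}$$

3°. *The shape.* Let $x_*\in\mathbf B$ survive the first $t-1$ cuts. Put $M=2\sqrt n(1+wt)$ and $L=L_t$, so that $wL=2\sqrt nM$.

By (17), $|\eta|\le\gamma\sqrt n$ at every step, whence $|c_t|\le M/4$. By 1°, the terms of $V_t$ satisfy

$$c_t+(1-w)\sum_i|\ell_i(x_*)|\le V_t(x_*)\le V_1(x_*)\le\sqrt n.\tag{20}$$

It follows that $\sum_i|\ell_i(x_*)|\le M$. For the norm $\|y\|=\sum_i|\langle a_i,y\rangle|$, we therefore have

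$$\big|V_t(x_*+y)-\|y\|\big|\le w\|y\|+2M\le w\|y\|+wL.$$

For $t\ge2$, this implies

$$\Big\{y:\|y\|\le\frac{1-w}{1+w}L\Big\}\subset Q_t-x_*\subset\Big\{y:\|y\|\le\frac{1+w}{1-w}L\Big\}.\tag{21}$$

Since $(1+w)^2/(1-w)^2\le1+8w$, the set $Q_t$ is a solid from $\mathcal S_{1+8w}$.

By (17),

$$|z|\le\|T^{\top}z\|\le\tfrac87\sqrt n\,|z|\quad\forall z.\tag{22}$$

By (7), $x^t-x_*=T^{\top}z$ with $z=-\sum_im_i(\ell_i(x_*)+\theta_i\sigma_i)u_i$. The last inequality in (17) gives $|\sum_i\tau_i\theta_iu_i|\le\sqrt n$, so $|z|\le M+\sqrt n\le3M/2$. Hence $\|x^t-x_*\|<wL$, and (21) shows that $x^t\in\operatorname{int}Q_t$.

4°. *The size.* By (21), (22), and Lemma 3.1(i),

$$\rho(Q_{t+1})\le\tfrac97L_{t+1}\exp\{1-D_{t+1}/n\}.$$

Lemma 3.1(ii) gives $D_1\ge n+n\ln(1-w/2)\ge0$. Also, $c_1=0$, and $c_{t+1}\le\sqrt n$ by (20). Summing (19), we get $D_{t+1}\ge wt/5-\sqrt n$. Finally,

$$L_{t+1}\le\frac{4n(2+wt)}w\le\frac{40n^2}w\exp\Big\{\frac{wt}{10n}\Big\}.$$

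These estimates imply (8), since $\frac97\cdot40\exp\{2\}<400$. □

### 6.5. Proof of Proposition 4.1.

A linear change of coordinates shifts $\Psi$ by a constant. When studying one rule, we may therefore assume that $H=I$ at the moment the rule is applied.

1°. *Standard facts.* Consider a pair $(V,I)$. Let $o$ minimize $V$, let $y(x)$ be the minimizer in (9), and let $\mathbf E$ denote expectation under the measure of the pair.

The envelope $\tilde V\le V$ is convex, grows at least quadratically, and has the same minimum and minimizer as $V$. Its gradient $\nabla\tilde V(x)=\alpha^2(x-y(x))$ is $\alpha^2$-Lipschitz. Integration by parts gives

$$\mathbf E\nabla\tilde V=0,\qquad\mathbf E\langle\nabla\tilde V(x),x-o\rangle=n,\qquad\mathbf E\langle\nabla\tilde V,e\rangle^2=\mathbf E\,e^{\top}\nabla^2\tilde V\,e\le\alpha^2\quad(|e|=1).\tag{23}$$

The first identity says that $\mathbf Ey(x)=\mathbf Ex$. Together with convexity and the second identity, it gives

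$$V(\mathbf Ex)\le\mathbf EV(y(x))\le\mathbf E\tilde V\le\min V+n.\tag{24}$$

Every nonconstant affine function has a log-concave distribution under the measure. We use three properties of a log-concave random variable $\zeta$ with mean $0$ and variance $1$ (Lovász and Vempala [10, §5]):

- $\operatorname{Prob}\{\zeta\ge0\}\ge\exp\{-1\}$;
- the density of $\zeta$ is at most $1$;
- $\operatorname{Prob}\{|\zeta|>r\}\le\exp\{1-r\}$ for $r\ge1$.

They imply

$$\operatorname{Prob}\{\zeta\ge1/10\}\ge1/4,\qquad\mathbf E\exp\{|\zeta|/2\}\le2\exp\{1/2\}<\exp\{2\}.\tag{25}$$

2°. *The algorithm is well-defined.* We show by induction that $(V_t,H_t)$ is a pair whose minimizer $o$ satisfies

$$-\beta-n\le V_t(o)\le-\beta,\qquad0\le V_t(x)-V_t(o)-\tfrac12\|x-o\|_{H_t}^2\le\Lambda\|x-o\|_{H_t}\quad\forall x.\tag{26}$$

This is clear for $t=1$. Assume it for $t$. By (24), $V_t(x^t)\le n-\beta<0$, so $x^t\in\operatorname{int}Q_t$.

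By (26), $Q_t$ lies in the $\|\cdot\|_{H_t}$-ball of radius $2\sqrt\beta$ about $o$. Hence $-4\sqrt\beta\le\ell\le0$ on $\hat Q_{t+1}$, and rule (i) does not increase $V$ on this set. The rule produces a pair, because $2a/(4\sqrt\beta)=6n/\beta$. It also preserves the negative value $V(x^t)$.

In rule (ii), the envelope of $(\lambda V,\lambda H)$ is $\lambda\tilde V$. Up to a constant, we minimize

$$\ln\int\exp\{-\lambda\tilde V(x)\}\,dx-\beta\ln\lambda.$$

This tends to $+\infty$ as $\lambda\to0$. It also does so as $\lambda\to\infty$, because $\min\tilde V<0$. At a minimizer the derivative vanishes, which means that the rescaled pair satisfies $\mathbf E\tilde V=-\beta$. By (24), its minimum lies in $[-\beta-n,-\beta]$. The set $\{V\le0\}$ is unchanged.

In rule (iii), the function $W$ is closed and convex, and strong convexity of $V$ gives $W\ge W(o)$. So the minimum in (11) is attained. It defines a convex function $W_\Lambda\le W$, which is $\Lambda$-Lipschitz in $\|\cdot\|_H$ and attains its minimum $W(o)$ at $o$. This proves (26) for $t+1$. Since $V_{t+1}\le V$, it also proves (1).

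3°. *The shape.* Let $R=\sqrt{-2V_t(o)}\ge\sqrt{2\beta}$. By (26), $Q_t$ lies between the $\|\cdot\|_{H_t}$-balls about $o$ of radii $R^2/(R+2\Lambda)$ and $R$. The ratio of these radii is

$$1+2\Lambda/R\le1+9000n^{3/2}/\beta.$$

4°. *Rule (i) decreases $\Psi$ by at least $1/10$.* Let $\tilde V_+$ be the envelope after the rule.

Suppose first that $\sigma\ge50/\alpha$. The function of $y$ minimized in (9) is $\alpha^2$-strongly convex, and the rule restricts $y$ to the half-space $\ell\le0$. Hence

$$\tilde V_+(x)\ge\tilde V(x)+\frac{\alpha^2}2\max\{\ell(y(x)),0\}^2.$$

By (25), $\ell(x)\ge5/\alpha$ with probability at least $1/4$. By (23), $\mathbf E(\ell(x)-\ell(y(x)))^2\le\alpha^{-2}$. So $|\ell(x)-\ell(y(x))|\ge3/\alpha$ with probability at most $1/9$.

It follows that $\ell(y(x))\ge2/\alpha$ with probability at least $1/8$. The integral in (9) is thus multiplied by at most

$$1-\tfrac18(1-\exp\{-2\})<\exp\{-1/10\}.$$

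Now suppose that $\sigma<50/\alpha$, so that $a\sigma<1/2$. Omitting the term with $\ell^2$ and the increase of $H$ in (10) can only lower the envelope. Completing the square, we obtain

$$\tilde V_+(x)\ge\min_y\Big\{V(y)+a\ell(y)+\frac{\alpha^2}2|x-y|^2\Big\}=\tilde V(z)+a\ell(z)+\frac{a^2}{2\alpha^2},\qquad z=x-\frac a{\alpha^2}e_t.$$

By (25), the logarithm of the integral increases by at most $\ln\mathbf E\exp\{-a\ell\}\le2$. On the other hand, $(\beta/n)\ln\det H$ increases by $(\beta/n)\ln(1+6n/\beta)\ge3$. Thus $\Psi$ decreases by at least $1$.

5°. *Rule (iii) increases $\Psi$ by at most $1/20$.* Write $U=V_{t+1}=\frac12|\cdot-o|^2+W_\Lambda$, and let

$$\Omega=\{x:|\nabla\tilde U(x)|<\Lambda\}.$$

By (23), $\mathbf E|\nabla\tilde U|^2\le n\alpha^2$ under the measure of $(U,I)$. So this measure gives $\Omega$ a mass of at least $24/25$.

We claim that $\tilde U=\tilde V$ on $\Omega$. Let $x\in\Omega$, and let $y$ be the minimizer defining $\tilde U(x)$. Then $\nabla\tilde U(x)=g+(y-o)$ for some $g\in\partial W_\Lambda(y)$. Since $o$ minimizes $W_\Lambda$, we have $\langle g,y-o\rangle\ge0$. Therefore $|g|\le|\nabla\tilde U(x)|<\Lambda$.

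Let $z$ be a minimizer defining $W_\Lambda(y)$. Then

$$\Lambda|y-z|=W_\Lambda(y)-W(z)\le W_\Lambda(y)-W_\Lambda(z)\le|g|\,|y-z|.$$

Hence $z=y$, so that $U(y)=V(y)$ and $\tilde V(x)\le\tilde U(x)$. The opposite inequality follows from $U\le V$. This proves the claim, and we get

$$\frac{24}{25}\int\exp\{-\tilde U\}\le\int_\Omega\exp\{-\tilde U\}\le\int\exp\{-\tilde V\}.$$

It remains to note that $\ln(25/24)<1/20$.

6°. *The size.* Rule (ii) does not increase $\Psi$. By 4° and 5°,

$$\Psi(V_{t+1},H_{t+1})\le\Psi(V_1,H_1)-t/20.\tag{27}$$

Return to the original coordinates, and put $\omega=\operatorname{vol}\mathbf B$ and $\rho=\rho(Q_{t+1})$. The solid $Q_{t+1}$ lies in a $\|\cdot\|_{H_{t+1}}$-ball of radius $2\sqrt\beta$, so $(\det H_{t+1})^{1/n}\le4\beta/\rho^2$. Also, $\tilde V_{t+1}\le0$ on $Q_{t+1}$. Thus

$$\Psi(V_{t+1},H_{t+1})\ge\ln\omega+(n+2\beta)\ln\rho-\beta\ln(4\beta).$$

Initially, $\tilde V_1(x)=\beta|x|^2/(1+\alpha^{-2})-\beta$. Since $\alpha\ge1$ and $(2\pi/\beta)^{n/2}\le(2\pi/n)^{n/2}\le\omega$, we have

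$$\Psi(V_1,H_1)\le\beta+\ln\omega-\beta\ln(2\beta).$$

Substitution into (27) gives $(n+2\beta)\ln\rho\le(1+\ln2)\beta-t/20$. As $n\le\beta/6$, this implies (12). □

### 6.6. Proofs of Theorem 5.1 and its corollaries.

*Lower bounds.* For $s=1$, Proposition 2.1 limits the decrease of $\ln\nu(Q_t)$ to $\ln\frac{n-1}{n-3}\le\frac2{n-3}$ per step. Hence $N(\mathcal S_1)\ge n(n-3)/2$.

For $s\le2$ and $n\ge31$, (4) limits the decrease to $3(s-1)+30/(n-1)$ per step. Together with (3), this gives the lower bound in (i). For $s>2$ or $n\le30$, (3) alone suffices.

For $d\le\sqrt n/4$, apply Proposition 2.2 to consecutive blocks of $k\ge n/3$ steps. The average decrease of $\ln\nu(Q_t)$ is at most $15d/\sqrt n$ per step, so $N(\mathcal E_d)\ge n^{3/2}/(15d)$. For larger $d$, this bound follows from (3), as does $N(\mathcal E_d)\ge n$.

*Upper bounds.* The ellipsoid method serves all the families, with $A=1$ and $N=2n(n+1)$. This suffices when $s-1\le1/n$, and when $d-1\le n^{-1/2}$. For larger $s$, use Proposition 3.1 with $w=\min\{s-1,1\}/8$. For larger $d$, use Proposition 4.1 with $\beta=\max\{6n,9000n^{3/2}/(d-1)\}$. In every case $A\le3200n^3$, which proves (iii).

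*Corollary 5.1.* Start with $Q_1=\mathbf C$, always query the image of the origin, and apply the assumed covering. This gives an algorithm satisfying (2) with $N=np$, whose localizers are affine images of $\mathbf C$. The lower bounds just proved hold for any initial localizer, so they apply to $np$.

*Corollary 5.2.* If some $e_t$ vanishes, unit weight on that step is a certificate with zero residual. Otherwise we use two results of [12].

By [12, Proposition 3.1(i)], there is $x_*\in X$ with $\langle\Phi(x),x_*-x\rangle\le0$ for all $x\in\operatorname{int}X$. This point survives every cut, so the run is consistent.

By [12, Theorem 4.1(iii)], for any cutting plane algorithm with $Q_1=\mathbf B$, the condition $\rho(Q_{t+1})\le r^2/(128n)$ ensures that the construction given there yields a certificate with residual at most $128n\,r^{-2}\,\mathrm{Var}\,\rho(Q_{t+1})$. By Theorem 5.1(iii), we reach $\rho(Q_{t+1})\le\epsilon r^2/(128n)$ within $O(1)N\ln(n/(r\epsilon))$ steps. □
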